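# Individual convergence rates and the Banach space geometry of convex density classes

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask whether one fixed density can be as hard as the minimax rate suggests. A real linear functional is estimated under absolute error from direct or indirect data, the density class is closed and convex, and the uniform rate is $n^{-\alpha}$ with $0<\alpha<1/2$. If the class is separable in the norm that it generates, then in every such problem the rate can be undercut asymptotically by any constant factor, at all densities simultaneously. Otherwise there is a problem on the class in which this is impossible. For a given problem, the optimal risk averaged over the sample sizes is determined by a modulus of continuity over dyadic trees. For an infinite-dimensional class, Rademacher type determines the critical power of $\log n$ that can be gained in all these problems, outside a set of sample sizes of logarithmic density zero. Under additional conditions, the upper bounds extend to global losses.

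*AMS subject classification:* Primary: 62G05, 62G20; Secondary: 46B09, 46B22

*Key words and phrases:* Deconvolution, individual lower rates, minimax rates, Rademacher type, Radon–Nikodým property, superefficiency

## 1 Introduction

Let $\mathcal F\subseteq L_1(\mathbb R^d)$ be a closed convex class of densities. In the model of Meister (2008), one observes i.i.d. data $X_1,\dots,X_n$ with density $\Phi_d(f)$, $f\in\mathcal F$, and estimates $\Phi_t(f)$, which lies in a Banach space $T$. Both operators are known, linear on the linear hull of $\mathcal F$, and $L_1$-continuous on $\mathcal F$. Moreover, $\Phi_d$ maps $\mathcal F$ to densities and $\Phi_t$ is bounded on $\mathcal F$. We call such a pair a *problem* on $\mathcal F$, and a *real problem* if $T=\mathbb R$. The risk of an estimator $(\hat f_n)_n$ is
$$R_n(f)=E_f\|\hat f_n-\Phi_t(f)\|_T .$$
A positive null sequence $(a_n)$ is a *uniform rate* if $\sup_f R_n(f)=O(a_n)$ for some estimator.

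Meister proved that a decreasing $(a_n)$ is already a uniform rate if $R_n(f)=O(a_n)$ holds for each $f$ separately. Hence no rate of smaller order than the minimax rate is achieved at every density. A statistician who faces one fixed density is left with two questions.

First, is the minimax rate itself attained at some density? Following Antos et al. (2000), we call $(a_n)$ an *individual lower rate* if
$$\inf_{(\hat f_n)}\ \sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\ R_n(f)/a_n>0. \tag{1.1}$$

Second, the category argument behind Meister's theorem yields a density that is hard along a subsequence, which may be extremely sparse. How hard can a fixed density be at a typical sample size? For the rate $n^{-\alpha}$, we measure this by the logarithmic mean of the normalized risk,
$$\bar\Gamma_N(f)=\frac1{\log N}\sum_{n\le N}\frac{n^{\alpha}R_n(f)}{n}. \tag{1.2}$$

Earlier answers concern particular kinds of classes. Lower bounds at a fixed distribution are given by Birgé (1986), Devroye (1995), Antos and Lugosi (1998) and Antos et al. (2000). The bounds of the last paper miss the minimax rate by an arbitrary factor tending to zero. Brown et al. (1997) exhibit smoothness classes on which every point is superefficient, and show that the extent of this effect varies with the setting; see also Cai and Low (2005). Barron and Hengartner (1998) and Fraysse (2009) show that unusually fast rates are confined to negligible sets, under covering assumptions and in Besov spaces, respectively. To our knowledge, no criterion for general convex classes has been given.

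We show that both questions are governed by a Banach space attached to $\mathcal F$. Let $\mathcal A$ be the space of bounded, $L_1$-continuous affine functions on $\mathcal F$, modulo constants, with the complete norm
$$\operatorname{osc}(u)=\sup_{f,g\in\mathcal F}\,\{u(f)-u(g)\}.$$
Affine functions on $\mathcal F$ extend linearly to its linear hull. On the linear hull $\mathcal V$ of $\mathcal F-\mathcal F$ we define the norm
$$\|h\|_{\mathcal F}=\sup\{u(h):\operatorname{osc}(u)\le1\}.$$
The class $\mathcal F$ has diameter at most one in this norm. If $\mathcal F$ is $L_1$-compact, the bipolar theorem identifies $\mathcal V$ with $\mathcal A^*$ and its unit ball with $\mathcal F-\mathcal F$.

For real problems, we prove that the first question is governed by separability of $\mathcal F$ in $\|\cdot\|_{\mathcal F}$, and the second by the Rademacher type of $\mathcal A$. Each result has a converse, in which a suitable problem on $\mathcal F$ is constructed. For every given real problem, we also characterize the attainable powers of $\log N$ in (1.2). This extends the theory of Donoho and Liu (1991) from one sample size to all sample sizes at once, with their hardest pair of densities replaced by a hardest dyadic tree. Trees play a comparable role in universal classification (Bousquet et al. (2021)), as does Banach space geometry in online learning (Srebro et al. (2011)).

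For general $T$, our upper bounds use the following condition on $(a_n)$. It says that the rate can be reached by matching empirical means.

**Condition B**

*There are a constant $C$ and, for each $m$, a countable and uniformly bounded class $\Psi_m$ of measurable functions such that, with*
$$|h|_m=\sup_{\psi\in\Psi_m}\Big|\int\psi\,\Phi_d(h)\Big|,\qquad D_{m,n}(g)=\sup_{\psi\in\Psi_m}\Big|\frac1n\sum_{i=1}^n\psi(X_i)-\int\psi\,\Phi_d(g)\Big|,$$
*we have, for all $h\in\mathcal V$, $f\in\mathcal F$ and $n\ge m$,*
$$\|\Phi_t(h)\|_T\le Ca_m\big(\|h\|_{\mathcal F}+|h|_m\big),\qquad E_fD_{m,n}(f)\le C\sqrt{m/n}. \tag{1.3}$$

The results are stated in Section 2, applied in Section 3 and proved in Section 4.

## 2 Main results

Throughout, $\alpha\in(0,1/2)$ is fixed. In real problems, Condition B is no restriction. This is a form of the known optimality of affine estimators; see Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019), whose duality argument we follow.

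**Lemma 2.1** *Let $(a_n)$ be a uniform rate in a real problem. Then there are a constant $C$, bounded functions $\psi_m$ and continuous affine functions $u_m$ such that, for all $m$ and $f\in\mathcal F$,*
$$\Phi_t(f)=a_m\Big(u_m(f)+\int\psi_m\Phi_d(f)\Big),\qquad \operatorname{osc}(u_m)\le C,\qquad\int\psi_m^2\,\Phi_d(f)\le Cm .$$
*In particular, Condition B holds with $\Psi_m=\{\psi_m\}$.*

The first theorem concerns (1.1).

**Theorem 2.2**

*(a) Let $\mathcal F$ be separable in $\|\cdot\|_{\mathcal F}$, and let the positive null sequence $(a_n)$ satisfy $a_m\le C(n/m)^\alpha a_n$ for $m\le n$. Consider a real problem with uniform rate $(a_n)$, or any problem in which $(a_n)$ satisfies Condition B. Then, for every $\eta>0$, there is an estimator with $\sup_fR_n(f)=O(a_n)$ and*
$$\limsup_{n\to\infty}R_n(f)/a_n\le\eta\qquad\text{for all } f\in\mathcal F.$$

*(b) If $\mathcal F$ is not separable in $\|\cdot\|_{\mathcal F}$, there is a real problem on $\mathcal F$ whose minimax risk is of exact order $n^{-\alpha}$ and in which $n^{-\alpha}$ is an individual lower rate.*

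Thus $n^{-\alpha}$ is both a uniform rate and an individual lower rate in some real problem on $\mathcal F$ if and only if $\mathcal F$ is not separable in its own norm. For compact $\mathcal F$, the space $\mathcal V$ is the dual of a separable space. By Stegall (1975), the criterion then says that $\mathcal V$ fails the Radon–Nikodým property.

We turn to (1.2) for a given real problem. Write
$$H(f,g)=\big\|\sqrt{\Phi_d(f)}-\sqrt{\Phi_d(g)}\big\|_{L_2}.$$
A *tree of depth $J$* is a family of densities $f_s\in\mathcal F$, indexed by the sign strings $s$ of length at most $J$, such that
$$f_s=\tfrac12(f_{s+}+f_{s-}),\qquad H(f_{s+},f_{s-})\le2^{-j}$$
whenever $s$ has length $j-1<J$. Let $w_j$ be the average of $|\Phi_t(f_{s+}-f_{s-})|$ over these strings. We define the *tree modulus*
$$\Omega_J=\sup_{\text{trees of depth }J}\ \sum_{j=1}^J4^{\alpha j}w_j .$$
Maximizing a single $w_j$ gives the Donoho–Liu modulus at $2^{-j}$. The tree modulus records how far these maxima can be reached simultaneously.

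**Theorem 2.3** *Consider any real problem on $\mathcal F$.*

*(a) For every $J$,*
$$\frac{\Omega_J}{144}\ \le\ \inf_{(\hat f_n)}\sup_{f\in\mathcal F}\sum_{j=1}^J4^{\alpha j}R_{4^j}(f)\ \le\ \frac{16\,\Omega_J}{3(1-4^{-\alpha})}.$$

*(b) For $\beta\in[0,1)$, the following are equivalent:*

- *(i) some estimator satisfies $\bar\Gamma_N(f)=O((\log N)^{-\beta})$ for each $f\in\mathcal F$;*
- *(ii) some estimator satisfies this bound uniformly on $\mathcal F$;*
- *(iii) $\Omega_J=O(J^{1-\beta})$.*

The growth of $\Omega_J$ is limited by the class alone. Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. The space $\mathcal A$ has *type* $p\in[1,2]$ if
$$E\operatorname{osc}\Big(\sum_j\sigma_ju_j\Big)\le C\Big(\sum_j\operatorname{osc}(u_j)^p\Big)^{1/p}$$
for all finite families $(u_j)$. Put
$$\gamma=\sup\{1-1/p:\mathcal A\text{ has type }p\}\in[0,1/2].$$
The *upper logarithmic density* of $S\subseteq\mathbb N$ is $\limsup_N(\log N)^{-1}\sum_{n\in S,\,n\le N}1/n$.

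**Theorem 2.4**

*(a) Let $\mathcal A$ have type $p$. In every real problem with uniform rate $n^{-\alpha}$, some estimator satisfies*
$$\sup_{f\in\mathcal F}\bar\Gamma_N(f)=O\big((\log N)^{-(1-2\alpha)(1-1/p)}\big).$$

*(b) Let $\mathcal F$ be infinite-dimensional. There is a real problem on $\mathcal F$ with uniform rate $n^{-\alpha}$ and the following property. For every estimator there is one $f\in\mathcal F$ such that, for all $\varepsilon>0$,*
$$R_n(f)\ge n^{-\alpha}(\log n)^{-(1-2\alpha)\gamma-\varepsilon}$$
*on a set of sample sizes of upper logarithmic density one.*

*(c) Let $\mathcal F$ be $L_1$-compact, and let $\|\cdot\|_{\mathcal F}$ be equivalent to a norm whose modulus of convexity is at least $c\varepsilon^q$, where $2\le q<\infty$. In every problem in which $n^{-\alpha}$ satisfies Condition B, some estimator has $\sup_f\bar\Gamma_N(f)=O((\log N)^{-(1-2\alpha)/q})$.*

Part (a) and Markov's inequality give, for each $\varepsilon>0$, one estimator such that
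$$R_n(f)\le n^{-\alpha}(\log n)^{-(1-2\alpha)\gamma+\varepsilon}$$
for every $f$, outside an $f$-dependent set of sample sizes of logarithmic density zero. By part (b), $(1-2\alpha)\gamma$ is the largest exponent for which this holds in all real problems with uniform rate $n^{-\alpha}$ on an infinite-dimensional class. In particular, a power of $\log n$ can be gained in all of them if and only if $\mathcal A$ has type greater than one.

The operators in Theorems 2.2(b) and 2.4(b) are constructed from $\mathcal F$ and need not be convolutions or Markov kernels. Subsection 3.3 shows that the bound in Theorem 2.4(a) is also attained in ordinary deconvolution.

## 3 Applications and discussion

### 3.1 Smoothness classes

Let $Y$ be a Banach space of mean-zero functions on the torus $[0,1)^d$, continuously embedded in $L_\infty$, whose unit ball is $L_1$-compact. Put
$$\mathcal F=\{f\text{ density}:\|f-1\|_Y\le M\}. \tag{3.1}$$
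Then $\mathcal F-\mathcal F$ lies between two multiples of the unit ball of $Y$, so $\|\cdot\|_{\mathcal F}$ and $\|\cdot\|_Y$ are equivalent. Since a space and its bidual have the same types, $\mathcal A$ has the same types as $Y^*$.

For the Besov space $B^s_{p,q}$ with $s>d/p$, wavelet expansion identifies $Y$ with an $\ell_q$-sum of spaces $\ell_p^k$ of growing dimension. The known geometry of these sums gives the following table.

| Parameters | Separable | $\gamma$ |
|---|---|---|
| $1<p,q<\infty$ | yes | $1/\max(2,p,q)$ |
| $q<\infty$, with $q=1$ or $p\in\{1,\infty\}$ | yes | $0$ |
| $q=\infty$ | no | $0$ |

In the first row, Theorem 2.4(c) applies with exponent $\max(2,p,q)$. The last row contains the Hölder classes of non-integer order.

Theorem 2.2(a) also allows logarithmic rates, such as those of supersmooth deconvolution. It needs no compactness: for the class of all densities, $\|\cdot\|_{\mathcal F}$ is half the $L_1$-norm, so that class is separable.

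### 3.2 Global losses

Condition B holds in two standard situations.

First, let $T$ be a separable Hilbert space. Suppose that bounded measurable $T$-valued kernels $K_m$ satisfy, uniformly on $\mathcal F$,
$$\Big\|\int K_m\Phi_d(f)-\Phi_t(f)\Big\|_T\le Ca_m,\qquad\int\|K_m\|_T^2\,\Phi_d(f)\le Cma_m^2 .$$
These are the usual bias and variance bounds of kernel and deconvolution estimators. Let $\Psi_m$ consist of the functions $\langle\varphi,K_m\rangle/a_m$, with $\varphi$ in a countable dense subset of the unit ball. Each component of the bias belongs to $\mathcal A$ and has oscillation at most $2Ca_m$. This gives the first inequality in (1.3), and the variance bound gives the second.

Second, let $\Phi_d=\Phi_t=\mathrm{Id}$ and $T=L_1$. Let $\mathcal F$ be compact with $L_1$-entropy $O(\varepsilon^{-r})$, $r>0$, and put $a_m=m^{-1/(2+r)}$. As in Yatracos (1985), take the functions $1_{\{g>g'\}}/a_m$, with $g,g'$ in a minimal $a_m$-net. For $h\in\mathcal F-\mathcal F$ we have $\|h\|_{L_1}\le a_m(6+2|h|_m)$. Homogeneity gives the first inequality in (1.3). Hoeffding's maximal inequality gives the second.

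We do not know whether Condition B can be replaced by a uniform rate alone for arbitrary $T$.

### 3.3 Density deconvolution

Consider data on the circle, contaminated by an error whose Fourier coefficients have modulus of exact order $|k|^{-b}$. The case $b=0$ stands for direct data. Let $\Phi_t(f)=f(0)$, and use (3.1) with
$$\|h\|_Y=\big\|(k^sh^{ft}(k))_{k\ge1}\big\|_{\ell_q},\qquad 2\le q\le\infty,\qquad \nu:=s-1+1/q>0,$$
where $h^{ft}(k)$ denotes the Fourier coefficients. For $q=2$ this is a Sobolev class. For $q=\infty$ it is a periodic version of the classes considered by Meister (2008).

A spectral cut-off at frequency $K$ has bias $O(K^{-\nu})$ and variance $O(K^{2b+1}/n)$. Hence $n^{-\alpha}$ is a uniform rate for $\alpha=\nu/(2\nu+2b+1)$. Since $\mathcal A$ has type $p$ with $1/p+1/q=1$, Theorem 2.4(a) gives an estimator with
$$\sup_f\bar\Gamma_N(f)=O\big((\log N)^{-(1-2\alpha)/q}\big). \tag{3.2}$$

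For a matching tree, put $\delta=cJ^{-1/q}$. For $j\le J$ with $\delta2^j\ge1$, define
$$K_j=\big\lceil A(\delta2^j)^{1/(\nu+b+1/2)}\big\rceil,\qquad h_j(x)=\delta K_j^{-\nu-1}\sum_{K_j\le k<2K_j}\cos(2\pi kx),$$
where $A\ge1$. Set $h_j=0$ for the other $j$. Each frequency occurs in boundedly many $h_j$, so every signed sum of the $h_j$ has $Y$-norm $O(\delta J^{1/q})$. For small $c$, all functions $1\pm h_1\pm\dots\pm h_j$ therefore lie in $\mathcal F$ and are at least $1/2$.

Siblings at level $j$ have $H$-distance $O(\delta K_j^{-\nu-b-1/2})$, which is at most $2^{-j}$ for a large constant $A$. At all but $O(\log J)$ levels,
$$w_j=2\delta K_j^{-\nu}\asymp\delta^{1-2\alpha}4^{-\alpha j}.$$
Thus $\Omega_J\ge c'J^{1-(1-2\alpha)/q}$ for large $J$. By Theorem 2.3(b), the exponent in (3.2) cannot be increased, even if the constant may depend on $f$.

For the Sobolev class, the optimal exponent is $(2b+1)/(4s+4b)$. For $q=\infty$, no power of the logarithm can be gained.

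## 4 Proofs

The constants $c,C>0$ may change from line to line, and $0/0=0$. By Fatou's lemma, each $R_n$ is lower semicontinuous on $\mathcal F$. The function $H$ satisfies the triangle inequality, and $H^2$ is jointly convex.

The minimum of the two product densities under $f$ and $g$ has integral at least $\frac12(1-H^2(f,g)/2)^{2n}$. This gives Le Cam's two-point bound
$$nH^2(f,g)\le\tfrac12\quad\Longrightarrow\quad R_n(f)+R_n(g)\ge\tfrac14\|\Phi_t(f-g)\|_T. \tag{4.1}$$
We also use the elementary inequality
$$H^2(f+h,f-h)\le2\int\frac{\Phi_d(h)^2}{\Phi_d(f)},\qquad f\pm h\in\mathcal F. \tag{4.2}$$

**Proof of Lemma 2.1:** For $f,g,k\in\mathcal F$ and $\|\psi\|_\infty\le m$, put
$$\Lambda(\psi;f,g,k)=\frac{\Phi_t(f-g)}{a_m}-\int\psi\,\Phi_d(f-g)+\frac1{2m}\int\psi^2\Phi_d(k).$$
Let $\Delta=\int\Phi_d(f-g)^2/\Phi_d(f+g+k)$ and $t=\min\{1,(2m\Delta)^{-1/2}\}$. The two densities $\{f+g+k\pm t(f-g)\}/3$ lie in $\mathcal F$. By (4.2), they satisfy $mH^2\le1/3$. Hence (4.1) gives
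$$|\Phi_t(f-g)|\le Ca_m(1+\sqrt{m\Delta}).$$
The choice $\psi=m\Phi_d(f-g)/\Phi_d(f+g+k)$ is admissible and yields
$$\Lambda\le C(1+\sqrt{m\Delta})-m\Delta/2\le C'.$$

The function $\Lambda$ is affine in $(f,g,k)$. It is convex and weak* lower semicontinuous in $\psi$, which ranges over a weak* compact ball of $L_\infty$. By the minimax theorem of Fan (1953), one $\psi_m$ satisfies $\Lambda\le C'$ for all $(f,g,k)$.

Taking $f=g$ bounds the second moment of $\psi_m$. Dropping the last term of $\Lambda$ bounds the oscillation of $u_m=\Phi_t/a_m-\int\psi_m\Phi_d$. $\square$

Both converse statements use the following construction.

**Lemma 4.1** *Let $Q\ge4$, and let $u_1,u_2,\dots\in\mathcal A$ have oscillation at most one. Then there is a real problem with uniform rate $n^{-\alpha}$ such that, for all $f,g\in\mathcal F$,*
$$\Phi_t(f-g)=\sum_jQ^{-\alpha j}u_j(f-g),\qquad H^2(f,g)\le\frac14\sum_jQ^{-j}u_j(f-g)^2 .$$

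**Proof:** Choose representatives with $|u_j|\le1$ on $\mathcal F$, and disjoint sets $I_j^\pm\subseteq[0,1]^d$ of measure $Q^{-j}$. Define
$$\Phi_d(f)=1_{[0,1]^d}+\frac12\sum_ju_j(f)\big(1_{I_j^+}-1_{I_j^-}\big),\qquad\Phi_t(f)=\sum_jQ^{-\alpha j}u_j(f)$$
on $\mathcal F$, and extend linearly. Both series converge uniformly in $f$, so the maps are continuous on $\mathcal F$. The bound on $H^2$ follows from $\Phi_d(f)\ge1/2$ on the cube.

The empirical mean of $Q^j(1_{I_j^+}-1_{I_j^-})$ is unbiased for $u_j(f)$ and has variance at most $2Q^j/n$. Using it for $Q^j\le n$ and omitting the other terms gives a risk of at most
$$\sum_{Q^j\le n}Q^{-\alpha j}\sqrt{2Q^j/n}+\sum_{Q^j>n}Q^{-\alpha j}=O(n^{-\alpha}).\qquad\square$$

**Proof of Theorem 2.2:** (a) We first locate $f$ in a small $\|\cdot\|_{\mathcal F}$-ball, as far as the data permit. Then we oversmooth around the centre of that ball.

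Fix $\delta\in(0,1)$ and a $\|\cdot\|_{\mathcal F}$-dense sequence $(g_i)$ in $\mathcal F$. Let $\mathcal F_i=\{f\in\mathcal F:\|f-g_i\|_{\mathcal F}\le\delta\}$, and let $G_i$ be the $L_1$-closure of $\Phi_d(\mathcal F_i)$. As a closed convex subset of a separable space, $G_i$ has the form
$$G_i=\Big\{g\in L_1:\int\chi_{ik}\,g\le c_{ik}\text{ for all }k\in\mathbb N\Big\},\qquad|\chi_{ik}|\le1.$$
Let $i(f)$ be the least $i$ with $\Phi_d(f)\in G_i$.

In the spirit of Dembo and Peres (1994), let $\hat\imath$ be the least $i\le n$ such that the empirical mean of $\chi_{ik}$ is at most $c_{ik}+n^{-1/4}$ for all $k\le n$. Put $\hat\imath=1$ if there is none. For each $i<i(f)$, some fixed constraint is strictly violated by $\Phi_d(f)$. Hoeffding's inequality therefore gives, for each fixed $f$,
$$P_f(\hat\imath\ne i(f))=O(ne^{-\sqrt n/2})=o(a_n). \tag{4.3}$$
Here we used $a_n\ge cn^{-\alpha}$.

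Put $m=\lceil\delta^2n\rceil$ and $D=D_{m,n}$. Let $\hat g$ be the first member of $(g_i)$ at which
$$D(g)+\|g-g_{\hat\imath}\|_{\mathcal F}$$
is within $\delta$ of its infimum over that sequence. Since $\Psi_m$ is uniformly bounded, $D$ is $\|\cdot\|_{\mathcal F}$-continuous. So this infimum equals the infimum over $\mathcal F$.

Our estimator is $\Phi_t(\hat g)$. By (1.3) and $|\hat g-g|_m\le D(\hat g)+D(g)$,
$$\|\Phi_t(\hat g-g)\|_T\le Ca_m\big(2D(g)+2\|g-g_{\hat\imath}\|_{\mathcal F}+\delta\big)\qquad\text{for all }g\in\mathcal F. \tag{4.4}$$
Taking $g=f$ shows that the risk is uniformly $O(a_n)$.

Now choose $f_r\in\mathcal F_{i(f)}$ with $\Phi_d(f_r)\to\Phi_d(f)$ in $L_1$. Then $|f_r-f|_l\to0$ for every $l$, and in particular $D(f_r)\to D(f)$. By (1.3), $\limsup_r\|\Phi_t(f_r-f)\|_T\le Ca_l$ for every $l$, so $\Phi_t(f_r)\to\Phi_t(f)$.

On the event $\{\hat\imath=i(f)\}$, inserting $g=f_r$ in (4.4) and letting $r\to\infty$ bounds the loss by $Ca_m(2D(f)+3\delta)$. On the complement, the loss is bounded by a constant. Since $a_m\le C\delta^{-2\alpha}a_n$, (1.3) and (4.3) give
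$$\limsup_nR_n(f)/a_n\le C\delta^{1-2\alpha},$$
with $C$ independent of $f$ and $\delta$. It remains to take $\delta$ small.

(b) We begin with a standard exhaustion argument from the theory of Asplund spaces (cf. Namioka and Phelps (1975)). Topological terms refer to $L_1$, and diameters to $\|\cdot\|_{\mathcal F}$.

By nonseparability, there is $\eta\in(0,1)$ such that $\mathcal F$ cannot be covered by countably many sets of diameter at most $\eta$. Let $O$ be the union of all relatively open subsets of $\mathcal F$ that can be so covered. By Lindelöf's theorem, $O$ can be so covered as well. Hence $S=\mathcal F\setminus O$ is nonempty and closed. Every nonempty relatively open subset of $S$ has diameter greater than $\eta$, since otherwise $O$ could be enlarged.

Let $U_1,U_2,\dots$ list a base of nonempty open subsets of $S$, each infinitely often. Fix an integer $Q$ with $Q^{-\alpha}\le\eta/8$. Given $u_1,\dots,u_{j-1}$, take a nonempty open subset of $U_j$ on which each of them varies by at most $Q^{-j}$. This subset contains $f_j,g_j$ such that $u_j(f_j-g_j)>\eta$ for some $u_j$ with $\operatorname{osc}(u_j)\le1$.

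Apply Lemma 4.1 to this sequence. Since $\sum_{i\ge1}Q^{-\alpha i}\le\eta/7$, we obtain
$$H^2(f_j,g_j)\le\tfrac12Q^{-j},\qquad\Phi_t(f_j-g_j)\ge\eta Q^{-\alpha j}-\tfrac\eta7(Q^{-j}+Q^{-\alpha j})\ge\tfrac\eta2Q^{-\alpha j}.$$
By (4.1), every estimator satisfies
$$\max\{R_n(f_j),R_n(g_j)\}\ge\eta Q^{-\alpha j}/16\qquad\text{for }n\le Q^j. \tag{4.5}$$
Thus the minimax risk has exact order $n^{-\alpha}$.

For a fixed estimator, the sets
$$\{f\in S:R_n(f)\le\eta n^{-\alpha}/32\text{ for all }n\ge N\},\qquad N\in\mathbb N,$$
are closed. By (4.5) with $n=Q^j$, they have empty interior in $S$. Baire's theorem gives a density outside all of them. Hence the left side of (1.1) is at least $\eta/32$. $\square$

For the upper bounds on averaged risks, we pass to posterior means. Let $f$ be drawn from a finitely supported prior $\pi$ on $\mathcal F$. For $j\le J$, let $\mathcal G_j$ be generated by $X_1,\dots,X_{4^j}$. Let $\mathcal G_{J+1}$ be generated by $\mathcal G_J$ and $f$. Put $M_j=E(f\mid\mathcal G_j)\in\mathcal F$.

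**Lemma 4.2** *If $\Phi_t(\mathcal F)$ is relatively compact in $T$, then*
$$\inf_{(\hat f_n)}\sup_f\sum_{j\le J}4^{\alpha j}R_{4^j}(f)\le\frac1{1-4^{-\alpha}}\sup_\pi\sum_{j\le J}4^{\alpha j}E\|\Phi_t(M_{j+1}-M_j)\|_T .$$

**Proof:** We use the minimax theorem of decision theory (Strasser (1985), Section 46). For a dominated experiment, a compact metric action space and a bounded continuous loss, the minimax risk of randomized rules equals the supremum of the Bayes risks over finitely supported priors.

Apply it to the experiment that draws $j\le J$ with probability proportional to $4^{\alpha j}$ and then reveals $j$ and $4^j$ observations. The action space is the closure of $\Phi_t(\mathcal F)$. It is convex, so randomization can be removed by Jensen's inequality.

Under $\pi$, use the rule $\Phi_t(M_j)$. The claim follows from $f-M_j=\sum_{i=j}^J(M_{i+1}-M_i)$ and a geometric summation. $\square$

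**Proof of Theorem 2.3:** (a) *Lower bound.* Fix a tree, $f_0\in\mathcal F$ and $\kappa\in(0,1/18]$. As in Meister (2008), dilute towards $f_0$ by putting $g_s=(1-\kappa)f_0+\kappa f_s$. By convexity of $H^2$, the distances between $g_s$, $g_{s+}$ and $g_{s-}$ are at most $\sqrt\kappa\,2^{-j}$ when $s$ has length $j-1$.

Two leaves whose indices differ only in the $j$th sign therefore have distance at most $3\sqrt\kappa\,2^{-j}$. So (4.1) applies to them for all $n\le4^j$. Averaged over the later signs, the difference of their target values is $\kappa\Phi_t(f_{s+}-f_{s-})$. Hence, for a uniformly distributed leaf $\sigma$,
$$E\,R_n(g_\sigma)\ge\kappa w_j/8\qquad\text{for }n\le4^j. \tag{4.6}$$
Taking $\kappa=1/18$ and summing proves the lower bound.

*Upper bound.* We turn any finitely supported prior into two trees. Put $\Delta_j=\Phi_t(M_{j+1}-M_j)$ and
$$\xi_j=\tfrac12\big\{\operatorname{sgn}\Delta_j-E(\operatorname{sgn}\Delta_j\mid\mathcal G_j)\big\}\in[-1,1].$$
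Take uniform variables $Z_j$ on $[-1,1]$ and fair signs $\sigma_j'$, all independent of each other and of $f$ and the data. Set $\sigma_j=1$ if $Z_j\le\xi_j$, and $\sigma_j=-1$ otherwise.

For $0\le j\le J$, let $\mathcal H_j$ be generated by $X_1,\dots,X_{4^j}$, the $Z_i$ with $i<j$, and all $\sigma'_i$. Then $E(\sigma_j\mid\mathcal H_j)=0$, and $\sigma_i$ is $\mathcal H_{i+1}$-measurable for $i<J$. Thus the $\sigma_j$ are independent fair signs. Moreover,
$$E\{\sigma_j\Phi_t(f)\}=E(\xi_j\Delta_j)=\tfrac12E|\Delta_j|. \tag{4.7}$$

Let $P$ be either the even or the odd integers up to $J$. Put $\tau_j=\sigma_j$ for $j\in P$ and $\tau_j=\sigma_j'$ otherwise. For a string $s$ of length $j$, define
$$f_s=E\{f\mid(\tau_1,\dots,\tau_j)=s\}\in\mathcal F .$$
These densities satisfy the midpoint relation, and siblings coincide at levels outside $P$.

Fix $j\in P$ and a string $s$ of length $j-1$. The event $B=\{(\tau_1,\dots,\tau_{j-1})=s\}$ involves only the $\sigma_i'$ and the $\sigma_i$ with $i\le j-2$, so $B\in\mathcal H_{j-1}$. Given $f$ and $\mathcal H_{j-1}$, the $L=3\cdot4^{j-1}$ observations $X_i$ with $4^{j-1}<i\le4^j$ are still i.i.d. with density $\Phi_d(f)$.

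Let $\bar\psi$ be the mean of a bounded function $\psi$ over these observations. It is $\mathcal H_j$-measurable, so $E(\sigma_j\bar\psi\mid B)=0$. For $h=(f_{s+}-f_{s-})/2=E(\sigma_jf\mid B)$, the Cauchy–Schwarz inequality gives
$$\int\psi\,\Phi_d(h)=E\Big\{\sigma_j\Big(\int\psi\,\Phi_d(f)-\bar\psi\Big)\,\Big|\,B\Big\}\le\Big(\frac1L\int\psi^2\Phi_d(f_s)\Big)^{1/2}.$$
Choose $\psi=\Phi_d(h)/\Phi_d(f_s)$, which is bounded by one. Then $\int\Phi_d(h)^2/\Phi_d(f_s)\le1/L$, and (4.2) yields
$$H^2(f_{s+},f_{s-})\le\tfrac83\,4^{-j}.$$

Consequently, the densities $\frac58f_\emptyset+\frac38f_s$ form a tree. By (4.7), it has $w_j\ge\frac38E|\Delta_j|$ for $j\in P$. Adding the two parity classes gives
$$\sum_{j\le J}4^{\alpha j}E|\Delta_j|\le\tfrac{16}3\Omega_J.$$
Lemma 4.2 completes the proof of (a).

(b) Clearly (ii) implies (i). Assume (i). The closed sets
$$\{f:\bar\Gamma_N(f)\le m(\log N)^{-\beta}\text{ for all }N\ge2\},\qquad m\in\mathbb N,$$
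cover $\mathcal F$. We argue as in Meister (2008). By Baire's theorem, one of them contains a ball of $\mathcal F$, and hence a set $(1-\kappa)f_0+\kappa\mathcal F$ with $0<\kappa\le1/18$.

Since $\sum_{4^{j-1}<n\le4^j}n^{\alpha-1}\ge\frac344^{\alpha j}$, (4.6) gives, for every tree of depth $J$,
$$\frac{3\kappa}{32}\sum_{j\le J}4^{\alpha j}w_j\le m(J\log4)^{1-\beta}.$$
This is (iii).

Assume (iii). For each $l\ge0$, choose an estimator that comes within one of the infimum in (a) for $J=2^l$. If $4^j\le n<4^{j+1}$ and $2^{l-1}<j\le2^l$, apply it to the first $4^j$ observations. For $n<4$, use a constant. Since $\sum_{4^j\le n<4^{j+1}}n^{\alpha-1}\le3\cdot4^{\alpha j}$,
$$\sup_f\sum_{n\le N}n^{\alpha-1}R_n(f)\le C+C\sum_{l:\,2^{l-1}\le\log_4N}2^{l(1-\beta)}=O\big((\log N)^{1-\beta}\big).$$
This is (ii). $\square$

The converse in Theorem 2.4 needs cubes in $\mathcal F$ that do not interfere with finitely many earlier choices.

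**Lemma 4.3** *Let $\mathcal F$ be infinite-dimensional, $v_1,\dots,v_r\in\mathcal A$, $\mathcal P\subseteq\mathcal F$ finite and $\varepsilon>0$. For arbitrarily large $m$, there are*

- *functions $u_1,\dots,u_m\in\mathcal A$ of oscillation at most one that are constant on $\mathcal P$,*
- *densities $g_\sigma\in\mathcal F$, $\sigma\in\{-1,1\}^m$, and*
- *numbers $c_1,\dots,c_m$ and $\delta\ge m^{-\gamma-\varepsilon}$*

*such that $u_j(g_\sigma)=c_j+\delta\sigma_j$ and no $v_i(g_\sigma)$ depends on $\sigma$.*

**Proof:** Write $v=(v_1,\dots,v_r)$. Enlarge $\mathcal P$ so that it is nonempty and $v(\mathcal P)$ has the same affine hull as $v(\mathcal F)$. Let $f_0$ be the barycentre of $\mathcal P$. Then $v(f_0)$ is a relative interior point of $v(\operatorname{conv}\mathcal P)$. Since $v(\mathcal F)$ is bounded, there is $\kappa\in(0,1)$ such that each $f\in\mathcal F$ has a partner $f'\in\operatorname{conv}\mathcal P$ with
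$$v(\kappa f+(1-\kappa)f')=v(f_0). \tag{4.8}$$

The functions that are constant on $\mathcal P$ form a closed subspace of $\mathcal A$ of finite codimension. This subspace is infinite-dimensional, and its types have the same supremum $p=1/(1-\gamma)$. The theorem of Maurey and Pisier (1976) states that such a space contains, for every $M$, vectors $u_1,\dots,u_M$ with
$$\tfrac12\|a\|_{\ell_p}\le\operatorname{osc}\Big(\sum_ja_ju_j\Big)\le\|a\|_{\ell_p}\qquad\text{for all }a\in\mathbb R^M.$$
Normalize them to vanish on $\mathcal P$. Let $K\subseteq[-1,1]^M$ be the image of $\mathcal F$ under $(u_1,\dots,u_M)$. The support function of $K-K$ is at least $t\|a\|_{\ell_1}$, where $t=M^{-\gamma}/2$. So the closure of $K-K$ contains $[-t,t]^M$.

Use the Euclidean distance divided by $\sqrt M$. By the Varshamov–Gilbert bound, this cube has at least $e^{M/8}$ vertices at mutual distance at least $t$. If $N$ balls of radius $t/5$ cover $K$, then $N^2$ closed balls of radius $2t/5$ cover the cube. Hence $N\ge e^{M/16}$.

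Theorem 1 of Mendelson and Vershynin (2003) bounds the least such $N$ by $(10/t)^{Cm}$, where $m$ is the largest number of coordinates that $K$ shatters with margin $ct$. Here $c$ and $C$ are absolute constants. Thus $m\ge c'M/\log M$. After relabelling, shattering means that there are levels $y_1,\dots,y_m$ such that, for every sign vector $\sigma$, some $x\in K$ satisfies $\sigma_j(x_j-y_j)\ge ct$ for all $j\le m$.

A convex set that meets all closed orthants with a common vertex contains that vertex. Indeed, one can fix one coordinate at a time by taking convex combinations. Hence there are $f_\sigma\in\mathcal F$ with $u_j(f_\sigma)=y_j+ct\sigma_j$ for $j\le m$.

Put $g_\sigma=\kappa f_\sigma+(1-\kappa)f_\sigma'$ as in (4.8). Then $\delta=\kappa ct$, which is at least $m^{-\gamma-\varepsilon}$ for large $M$. $\square$

**Proof of Theorem 2.4:** (a) Fix a tree of depth $J$. By swapping subtrees, we may assume $\Phi_t(f_{s+})\ge\Phi_t(f_{s-})$ at every node. Put
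$$\delta=J^{-(1-1/p)},\qquad m_j=\lceil\delta^24^j\rceil,$$
and apply Lemma 2.1 with $m=m_j$ at level $j$. The Cauchy–Schwarz inequality gives
$$\Big|\int\psi_{m_j}\Phi_d(f_{s+}-f_{s-})\Big|\le C\sqrt{m_j}\,H(f_{s+},f_{s-})\le C(\delta+2^{-j}).$$
Since $w_j\ge0$ and $4^{\alpha j}m_j^{-\alpha}\le\delta^{-2\alpha}$, a uniformly distributed leaf $\sigma$ satisfies
$$4^{\alpha j}w_j\le\delta^{-2\alpha}\big[2E\{\sigma_ju_{m_j}(f_\sigma-f_\emptyset)\}+C(\delta+2^{-j})\big].$$
By the type inequality,
$$E\sum_{j\le J}\sigma_ju_{m_j}(f_\sigma-f_\emptyset)\le E\operatorname{osc}\Big(\sum_{j\le J}\sigma_ju_{m_j}\Big)\le CJ^{1/p}=CJ\delta .$$
Hence $\Omega_J\le CJ\delta^{1-2\alpha}$, and Theorem 2.3(b) gives the claim.

(b) Apply Lemma 4.3 successively for $l=1,2,\dots$ with $\varepsilon=1/l$. At stage $l$, the $v_i$ are all the functions chosen earlier, and $\mathcal P$ consists of all the densities chosen earlier. Number the $m_l$ new functions by $J_{l-1}<j\le J_l$, where $J_0=0$, and require
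$$m_l\ge\max\{e^{l^2},lJ_{l-1}\}.$$
Denote the new number by $\delta_l$. For an infinite sign sequence $\sigma$, let $g_{l,\sigma}$ be the new density selected by the signs in block $l$.

Since $\mathcal F$ is closed and convex, $f_\sigma=\sum_l2^{-l}g_{l,\sigma}$ belongs to $\mathcal F$. By construction and continuity,
$$u_j(f_\sigma)=c_j'+\tau_l\sigma_j\qquad(J_{l-1}<j\le J_l),$$
where $c'_j$ does not depend on $\sigma$ and $1\ge\tau_l=2^{-l}\delta_l\ge m_l^{-\gamma-o(1)}$.

Take the problem of Lemma 4.1 with $Q^{-\alpha}\le1/4$, and put
$$\mathcal N_l=\{n:Q^{J_{l-1}}<n\tau_l^2\le Q^{J_l-2l}\},\qquad b_l=\tfrac18\tau_l^{1-2\alpha}Q^{-\alpha(2l+1)}.$$
For $n\in\mathcal N_l$, define $j$ by $Q^{j-2}<n\tau_l^2\le Q^{j-1}$. The indices $j,\dots,j+2l-1$ all lie in block $l$. Suppose that $\sigma\ne\sigma'$ differ only at these indices. Then
$$nH^2(f_\sigma,f_{\sigma'})\le\tfrac43n\tau_l^2Q^{-j}\le\tfrac13.$$
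Looking at the first index at which they differ, we also get
$$|\Phi_t(f_\sigma-f_{\sigma'})|\ge\tau_lQ^{-\alpha(j+2l-1)}\ge8b_ln^{-\alpha}.$$

Fix an estimator. By (4.1), once the other signs are fixed, at most one of these $4^l$ densities has risk below $b_ln^{-\alpha}$. For independent fair signs, this means
$$P\{R_n(f_\sigma)<b_ln^{-\alpha}\}\le4^{-l},\qquad n\in\mathcal N_l .$$
Apply Markov's inequality and the Borel–Cantelli lemma. For almost every $\sigma$ and all large $l$, the sample sizes with $R_n(f_\sigma)<b_ln^{-\alpha}$ carry at most a fraction $2^{-l}$ of $\sum_{n\in\mathcal N_l}1/n$. Fix such a $\sigma$.

We have $\log\max\mathcal N_l\sim m_l\log Q$ and $\log\min\mathcal N_l=o(m_l)$. The integers with $\log n<m_l/l$ have total weight $\sum1/n=o(m_l)$. For the other $n\in\mathcal N_l$, any fixed $\varepsilon>0$ and all large $l$,
$$b_l\ge m_l^{-(1-2\alpha)\gamma-o(1)}\ge(\log n)^{-(1-2\alpha)\gamma-\varepsilon}.$$
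Thus the asserted inequality holds for $f_\sigma$ on a set whose logarithmic proportion tends to one along $N=\max\mathcal N_l$.

(c) We use Lemma 4.2. By Pisier (1975), martingales in a space whose modulus of convexity is at least $c\varepsilon^q$ satisfy
$$\sum_jE\|M_{j+1}-M_j\|^q\le C\sup_jE\|M_j\|^q.$$
Apply this to the posterior means, centred at a fixed member of $\mathcal F$. With $\delta=J^{-1/q}$, Hölder's inequality gives
$$\sum_{j\le J}E\|M_{j+1}-M_j\|_{\mathcal F}\le CJ\delta .$$

Let $m=\lceil\delta^24^j\rceil$ and $D=D_{m,4^j}$. The function $D$ is convex and $\mathcal G_j$-measurable, so $ED(M_j)\le ED(f)$. Also, $M_{j+1}-M_j=E(f-M_j\mid\mathcal G_{j+1})$. Jensen's inequality and (1.3) yield
$$E|M_{j+1}-M_j|_m\le E|f-M_j|_m\le2ED(f)\le C(\delta+2^{-j}).$$
The first inequality in (1.3) now shows that, for every finitely supported prior,
$$\sum_{j\le J}4^{\alpha j}E\|\Phi_t(M_{j+1}-M_j)\|_T\le C\delta^{-2\alpha}J\delta=CJ^{1-(1-2\alpha)/q}.$$
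Lemma 4.2 provides estimators for each $J=2^l$. Combining them as in the last step of the proof of Theorem 2.3(b) completes the proof. $\square$

## References

[1] Antos, A., Györfi, L. and Kohler, M., *Lower bounds on the rate of convergence of nonparametric regression estimates*. J. Statist. Plann. Inf. 83 (2000), pp. 91–100.

[2] Antos, A. and Lugosi, G., *Strong minimax lower bounds for learning*. Machine Learning 30 (1998), pp. 31–56.

[3] Barron, A. and Hengartner, N., *Information theory and superefficiency*. Ann. Statist. 26 (1998), pp. 1800–1825.

[4] Birgé, L., *On estimating a density using Hellinger distance and some other strange facts*. Probab. Theory Rel. Fields 71 (1986), pp. 271–291.

[5] Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A., *A theory of universal learning*. Proc. 53rd ACM STOC (2021), pp. 532–541.

[6] Brown, L. D., Low, M. G. and Zhao, L. H., *Superefficiency in nonparametric function estimation*. Ann. Statist. 25 (1997), pp. 2607–2625.

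[7] Cai, T. T. and Low, M. G., *Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation*. Ann. Statist. 33 (2005), pp. 184–213.

[8] Dembo, A. and Peres, Y., *A topological criterion for hypothesis testing*. Ann. Statist. 22 (1994), pp. 106–117.

[9] Devroye, L., *Another proof of a slow convergence result of Birgé*. Statist. Probab. Lett. 23 (1995), pp. 63–67.

[10] Donoho, D. L. and Liu, R. C., *Geometrizing rates of convergence II, III*. Ann. Statist. 19 (1991), pp. 633–667, 668–701.

[11] Fan, K., *Minimax theorems*. Proc. Nat. Acad. Sci. USA 39 (1953), pp. 42–47.

[12] Fraysse, A., *Why minimax is not that pessimistic*. arXiv:0902.3311 (2009).

[13] Juditsky, A. and Nemirovski, A., *Nonparametric estimation by convex programming*. Ann. Statist. 37 (2009), pp. 2278–2300.

[14] Maurey, B. and Pisier, G., *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*. Studia Math. 58 (1976), pp. 45–90.

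[15] Meister, A., *Uniform and individual convergence rates for convex density classes*. Statistics & Decisions 26 (2008), pp. 25–34.

[16] Mendelson, S. and Vershynin, R., *Entropy and the combinatorial dimension*. Invent. Math. 152 (2003), pp. 37–55.

[17] Namioka, I. and Phelps, R. R., *Banach spaces which are Asplund spaces*. Duke Math. J. 42 (1975), pp. 735–750.

[18] Pisier, G., *Martingales with values in uniformly convex spaces*. Israel J. Math. 20 (1975), pp. 326–350.

[19] Polyanskiy, Y. and Wu, Y., *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*. arXiv:1902.05616 (2019).

[20] Srebro, N., Sridharan, K. and Tewari, A., *On the universality of online mirror descent*. Adv. Neural Inf. Process. Syst. 24 (2011).

[21] Stegall, C., *The Radon–Nikodym property in conjugate Banach spaces*. Trans. Amer. Math. Soc. 206 (1975), pp. 213–223.

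[22] Strasser, H., *Mathematical Theory of Statistics*. de Gruyter, 1985.

[23] Yatracos, Y. G., *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*. Ann. Statist. 13 (1985), pp. 768–774.
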